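# Falsifiable Only if Correctable: Extrapolation beyond Trial Eligibility in Discrete Causal Diagrams

Claude

*Autonomous unpublished manuscript*

## Abstract

Treatment effects for patients excluded from a randomized trial are often taken from observational analyses that were first checked against the trial. We determine when the data can settle whether such an extrapolation is biased. We consider a given causal diagram with hidden confounding and finite-valued variables, an observational study of the target population, and any number of further trials and observational studies. Each study records all variables. Each further study may enroll only patients who meet a list of single-covariate criteria. We assume that every covariate used as a criterion has a level excluded by all studies that use it, which is automatic when only one study has criteria.

For any estimator that is consistent in the absence of confounding, we show that bias in a subgroup is *falsifiable* if and only if it is *correctable*. When it is not, almost every unconfounded model has a confounded twin with the same data distribution and a different subgroup effect. For subgroups given by the levels of a set of covariates, we give a sound and complete graphical criterion for identifying all subgroup effects. The criterion can hold even when no valid observational estimator exists. Deciding it takes polynomial time for any fixed number of studies with eligibility criteria, and is coNP-complete in general.

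## 1 Introduction

Eligibility criteria leave many patients with no randomized evidence about their treatment. Observational data cover these patients but may be confounded. A common response is to check that an observational analysis reproduces the trial among eligible patients, and then to use it for the rest.

**Example 1.1** (*A benchmarked extrapolation*). Suppose that a trial of an anticoagulant excludes patients on dialysis, while several registries include them. Among patients not on dialysis, every registry analysis matches the trial. The analyses also agree with one another about patients on dialysis. Does it follow that they are right about those patients?

Hussain, Oberst, Shih and Sontag [1] turned this practice into a procedure. They discard estimators that fail to reproduce the trial's *validation effects*, and report an interval for each *extrapolated effect* that contains the intervals of all survivors. Their coverage guarantee assumes that some candidate is valid in every subgroup. Their Appendix A asks when a biased estimator can be falsified, and gives one positive and one negative example.

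*We answer this question for nonparametric models on discrete causal diagrams, without assuming that any candidate is valid.* Our studies record all variables and use conjunctive eligibility rules that are aligned in the sense of Assumption 2.2. In this setting we prove three results.

1. **Falsification and correction are equivalent** (Theorem 3.1). Either the bias of every estimator in a subgroup can be computed from the data, or all estimators that are consistent without confounding can pass every comparison and be wrong together.
2. **A complete graphical criterion separates the two cases** (Theorem 4.1), for the vector of effects across the levels of any set of covariates. It extends the completeness theorems for data fusion [6–9] to studies with eligibility criteria. The answer depends on how many levels a criterion excludes, as well as on the diagram.
3. **The number of restricted studies governs the complexity** (Theorem 4.2). For a fixed number the problem is polynomial. In general it is coNP-complete, even for one average effect with binary variables.

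The proofs rest on coordinates for the set of all interventional distributions, adapted from the parameterization of nested Markov models [10–12]. We take an excluded level as the reference level of each criterion. With this choice, each study reveals exactly a subset of the coordinates.

## 2 Setup and Motivating Examples

### 2.1 Notation and Assumptions

Let $V$ be a finite ordered set of variables, each with finitely many levels and at least two. The baseline covariates $X$ come first. The other variables include a binary treatment $A$ and a real-valued outcome $Y$. We write $x$ for an assignment to all of $V$.

Studies may differ in how they generate a variable. For instance, each observational study may assign treatment in its own way. We therefore let the diagram have one *node* for each mechanism. A node $m$ generates one variable, whose value we write $x_m$, from a set $\mathrm{pa}(m)$ of earlier variables. Each covariate has exactly one node. Bidirected edges between nodes represent hidden common causes.

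A set $S$ of nodes is *proper* if it has at most one node per variable. Within a proper set we identify nodes with their variables. The *districts* of $S$ are its connected components under the bidirected edges inside $S$, and "connected" always refers to these edges. Let $\mathrm{pa}(S)=\bigcup_{m\in S}\mathrm{pa}(m)$. The *sinks* of $S$ are the members of $H(S)=S\setminus\mathrm{pa}(S)$.

**Definition 2.1** (Models). A model is a family of random conditional probability tables $\kappa_m(x_m\mid x_{\mathrm{pa}(m)})$ such that, in every proper set, the tables of different districts are mutually independent. The *c-factor* [4] of a proper set is
$$Q[S](x)=\mathbb E\prod_{m\in S}\kappa_m(x_m\mid x_{\mathrm{pa}(m)}).$$
We require all c-factors to be positive. A model is *unconfounded* if its tables are nonrandom.

The randomness in the tables comes from the hidden variables, and $Q[S]$ is the law of $S$ when all other variables are set by intervention. Positive semi-Markovian models, which have an independent hidden variable on each bidirected edge, satisfy this definition. All our counterexamples are semi-Markovian, so the results hold for that narrower class too. The definition gives
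$$Q[S]=\prod_{D\text{ a district of }S}Q[D],\tag{1}$$
$$\sum_{x_h}Q[S](x)=Q[S\setminus h](x)\qquad\text{for }h\in H(S).\tag{2}$$

Each study $k$ has a proper set $S_k\supseteq X$ of mechanisms and an eligible region $R_k$ of covariate values. It enrolls patients with a probability that depends only on $x_X$ and is positive exactly on $R_k$. It randomizes the variables outside $S_k$ at baseline, giving every joint value positive probability, and it records all variables. We call $x$ *$k$-eligible* if $x_X\in R_k$.

**Assumption 2.1** (Reference study). Study 1 is observational and is a random sample of the target population. Thus $S_1$ has a node for every variable and everyone is eligible. To avoid a trivial problem, $A$ is an ancestor of $Y$ in $S_1$.

**Assumption 2.2** (Aligned criteria). Each region is a nonempty product $R_k=\prod_{W\in X}R_{k,W}$. Let $E_k$, the *criteria* of study $k$, be the set of covariates $W$ for which $R_{k,W}$ omits a level. Every covariate $W$ has a level $*$ such that $*\notin R_{k,W}$ whenever $W\in E_k$.

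We call study $k$ *restricted* if $E_k\ne\varnothing$, and write $r$ for the number of restricted studies. For variables outside $X$ we fix the reference level $*$ arbitrarily.

*Remark 2.1.* Alignment is automatic when $r\le1$. With several trials, it fails only if the trials that restrict some covariate jointly admit all its levels. Trials may use different criteria and thresholds, and may randomize different variables.

We hold the enrollment and randomization probabilities fixed. The sampling laws $P_k$ then determine, and are determined by, the *data*
$$\mathcal D=\big(Q[S_k](x):\ k\text{ a study},\ x\ k\text{-eligible}\big).$$
Indeed, $Q[S_k](x)=P_1(x_X)\,P_k(x_{S_k\setminus X}\mid x_X,x_{V\setminus S_k})$, a formula that does not use the enrollment probabilities.

As in [1], subgroups are the level sets of a function $G$ of the covariates. Put $S_\star=S_1\setminus A$. The group average treatment effect (GATE) in the target population is $\tau_i=\Psi_i/P_1(G=i)$, where
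$$\Psi_i=\sum_{x_{S_\star}:\,G(x_X)=i}x_Y\big(Q[S_\star](x_{S_\star},x_A=1)-Q[S_\star](x_{S_\star},x_A=0)\big).\tag{3}$$
We say that $\tau_i$ is *identified* if it is a function of $\mathcal D$.

**Definition 2.2** (Falsifiable and correctable bias). Represent an estimator of $\tau_i$ by its large-sample limit $\phi(\mathcal D)$.

- The estimator is *standard* if $\phi(\mathcal D)=\tau_i$ in every unconfounded model.
- Its bias $\phi(\mathcal D)-\tau_i$ is *correctable* if it is a function of $\mathcal D$.
- Its bias is *falsifiable* if no model with nonzero bias has the same data as a model with zero bias.

The g-formula is standard. So is any identification formula derived from a diagram with the right directed edges, whatever bidirected edges it assumes. Falsifiability is a minimal requirement: without it, there is a biased model against which no test has power above its size.

### 2.2 Extrapolation without a Valid Estimator

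In both examples, study 0 randomizes $A$ and enrolls only patients with $W=0$, where $W$ is binary and $G=W$. The negative claims follow from Sections 3 and 4.

**Example 2.1** (The criterion is a cause of the outcome). Take $W\to Y$, $A\to Y$ and $A\leftrightarrow Y$. This is the diagram of the positive example in [1, Example A.1] with its confounders hidden. That example also assumes a linear outcome model. Without that restriction, no standard estimator of $\tau_1$ has falsifiable bias.

**Example 2.2** (Extrapolation by subtraction). Take $A\to Y$, $W\to Z\to Y$ and $A\leftrightarrow W\leftrightarrow Y$, with $Z$ measured after baseline. No function of the observational law alone equals $\tau_1$ in all models. However, let $\pi_w=P_1(W=w)$ and
$$\mu(z,a)=\sum_wP_1(w\mid a)\,\mathbb E_1[Y\mid w,z,a].$$
This is the population mean of $Y$ when $Z$ and $A$ are set to $(z,a)$. The trial measures the contribution of the eligible patients to that mean, so
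$$\mathbb E[Y_a\mid W=1]=\sum_zP_1(z\mid W=1)\,\frac{\mu(z,a)-\pi_0\,\mathbb E_0[Y\mid z,a]}{\pi_1}.$$
If $W$ instead has two excluded levels, then even the overall average effect is unidentified, although the diagram is unchanged.

### 2.3 What a Study Reveals

The step used in Example 2.2 is a rearrangement of (2). If $h\in H(C)$ and $x_h=*$, then
$$Q[C](x)=Q[C\setminus h](x)-\sum_{t\ne*}Q[C](x_{V\setminus h},x_h=t).\tag{4}$$
We take as coordinates the values that neither (1) nor (4) reduces further.

**Definition 2.3** (Coordinates). A coordinate is a pair $c=(C,z)$, where $C$ is a nonempty connected proper set and $z$ is an assignment to $C\cup\mathrm{pa}(C)$ with $z_h\ne*$ for all $h\in H(C)$. Its value is $\theta_c=Q[C](z)$.

**Proposition 2.1.** *For every unconfounded model $p$, all vectors in some neighborhood of $\theta(p)$ are attained by semi-Markovian models. Every value $Q[S](x)$ is given by a unique polynomial in $\theta$.*

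The next definition modifies the hedges of Shpitser and Pearl [5]. Criteria are allowed as extra sinks, because a study cannot sum over a variable whose levels it partly excludes.

**Definition 2.4** (Revealed coordinates). A *$k$-hedge* for a connected set $C$ is a connected set $F$ with
$$C\subsetneq F\subseteq S_k\qquad\text{and}\qquad H(F)\subseteq C\cup E_k.$$
The set $C$ is *$k$-visible* if $C\subseteq S_k$ and it has no $k$-hedge. Study $k$ *reveals* $(C,z)$ if $C$ is $k$-visible and $z_W\in R_{k,W}$ for every covariate $W\in C\cup\mathrm{pa}(C)$. A coordinate revealed by no study is *hidden*.

**Proposition 2.2.** *Suppose Assumptions 2.1 and 2.2 hold.*

1. *The data $\mathcal D$ are polynomials in the revealed coordinates.*
2. *If $C$ is $k$-visible and $x$ is $k$-eligible, then $Q[C](x)$ is computed from $\mathcal D$ by sums, products, and ratios with positive denominators. In particular, $\mathcal D$ determines every revealed coordinate.*
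3. *Visibility can be decided in polynomial time.*

All proofs are in Appendix A. A coordinate revealed by two studies plays the role of a validation effect. By Proposition 2.1, agreement on such coordinates imposes no equality constraint on the hidden ones.

## 3 Equivalence of Falsification and Correction

**Theorem 3.1** (Falsifiable if and only if correctable). *Suppose Assumptions 2.1 and 2.2 hold. For any subgroup $i$ and any standard estimator $\phi$ of $\tau_i$, the following are equivalent.*

- *(a) The bias of $\phi$ is falsifiable.*
- *(b) The bias of $\phi$ is correctable, that is, $\tau_i$ is identified.*
- *(c) The polynomial $\Psi_i(\theta)$ contains no hidden coordinate.*

*Moreover:*

1. *If these conditions hold, and the sample sizes are fixed positive fractions of their total $N$, there is a plug-in estimator for which $\sqrt N(\hat\tau_i-\tau_i)$ has a centered normal limit in every model.*
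2. *If they fail, then for Lebesgue-almost every unconfounded model $p$ there is a semi-Markovian model $M$ with*
$$\mathcal D(M)=\mathcal D(p)\qquad\text{and}\qquad\Delta:=|\tau_i(M)-\tau_i(p)|>0.$$
*At every sample size, an interval with coverage at least $1-\alpha$ in all models has length at least $\Delta$ with probability at least $1-2\alpha$ under $p$.*

In the first case no candidate estimator needs to be valid, since the bias of each can be estimated and subtracted. In the second case, samples from $M$ have exactly the law of samples from an unconfounded population. All standard estimators then converge to the same wrong value, and every falsification test behaves as it would without confounding. The assumption in [1] that one candidate is valid is what excludes such a model.

## 4 Graphical Algorithm for Extrapolation

Condition (c) involves a polynomial that may be exponentially large. We now replace it by a graphical condition when the subgroups are the joint levels of a set $T\subseteq X$. The choice $T=\varnothing$ gives the average effect, and $T=X$ gives the conditional effect function.

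Let $O=T\cup\{Y\}$. For $B\subseteq S_\star$, let $\mathrm{an}(B)$ be the set of nodes of $B$ with a directed path inside $B$, possibly of length zero, to $O\cap B$.

**Definition 4.1** (Reductions). The set $B_0=\mathrm{an}(S_\star)$ is the reduction of depth 0. If $B$ is a reduction of depth $t$, and a covariate $W\in B$ is a sink of its own district in $B$, then $\mathrm{an}(B\setminus W)$ is a reduction of depth $t+1$. A connected set is *covered* if none of its coordinates is hidden.

Each step corresponds to one use of (4). With binary covariates, $C$ is covered exactly when it is $k$-visible for some study $k$ with $E_k\cap\mathrm{pa}(C)=\varnothing$.

> **Algorithm 1: Extrapolation by Subtraction**
>
> **Input:** The diagram, the designs $(S_k,R_k)$, the set $T$, and samples from each study.
>
> 1. List the reductions of depth at most $r$.
> 2. If one of them has an uncovered district, return "not identified".
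> 3. Otherwise, evaluate the formula of Lemma A.1 at the empirical cell frequencies and return the estimated GATEs.

**Theorem 4.1** (Soundness and completeness of Algorithm 1). *Under Assumptions 2.1 and 2.2, the following are equivalent.*

- *(a) The GATE is identified at every level of $T$.*
- *(b) Every district of every reduction is covered.*
- *(c) Every district of every reduction of depth at most $r$ is covered.*

For $r=0$ only $B_0$ is inspected, and we recover the known criterion for fusing unrestricted studies [6–9]. The design in [1] has $r=1$, where the criterion takes the following form.

**Corollary 4.1** (One trial). *In addition, suppose study 0 is the only restricted study. Call a connected set open if it is visible in no unrestricted study. The GATE is identified at every level of $T$ if and only if every open district $D$ of $B_0$ satisfies:*

1. *$D$ is 0-visible.*
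2. *Every criterion $W\in D\cup\mathrm{pa}(D)$ is a sink of $D$ and has exactly one excluded level.*
3. *For every such $W$, all open districts of $\mathrm{an}(B_0\setminus W)$ are 0-visible.*

In Example 2.1, the district $\{Y\}$ is open and has the criterion as a parent, so condition 2 fails. In Example 2.2, the only open district is $\{W,Y\}$. Deleting $W$ leaves $\{Z\}$ and $\{Y\}$, and neither is open, so all three conditions hold. Condition 3 is the only one to fail in the diagram $A\to Y$, $A\leftrightarrow Y\leftrightarrow W$, with the same trial and $T=\{W\}$.

**Theorem 4.2** (Complexity). *Under Assumptions 2.1 and 2.2, condition (a) of Theorem 4.1 can be decided in time $n^{O(r+1)}$, where $n$ is the size of the input with levels listed explicitly. For unbounded $r$ the problem is coNP-complete. This holds even with binary variables, $T=\varnothing$, one observational study, and trials that randomize only $A$ and have two criteria each.*

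## 5 Related Work

**Falsification of observational studies.** Later work extends the test in [1] to conditional moment restrictions [2]. Kallus, Puli and Shalit [3] instead correct the bias, assuming it has a parametric form. The contrast between selecting an estimator and correcting one is drawn in [1]. Theorem 3.1 shows that, in our setting, conclusive falsification is possible exactly when correction is.

**Identification and data fusion.** The c-factor calculus is due to Tian and Pearl [4], and hedges to Shpitser and Pearl [5]. Complete criteria are known for multiple experiments and domains without eligibility restrictions [6–9]. Lee, Ghassami and Shpitser [13] model systematic selection into studies by a selector node. Example 2.2 shows that with hard exclusions the diagram alone does not determine the answer.

Sound procedures exist for some failures of positivity [14] and for general collections of inputs [15]. Chen and Darwiche [16] show that knowledge of state spaces can help when combined with context-specific independence. Their c-factor subroutine, like ours, avoids summing over context variables. Subtraction is familiar from the effect of a binary treatment on the treated [17]. To our knowledge, no complete criterion has been published for the problem studied here.

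**Parameterizations of latent variable models.** Our coordinates are unnormalized versions of the Möbius parameters of Drton and Richardson [10] and of Evans and Richardson [11], taken over all connected sets. Evans [12] used perturbations of the uniform distribution to show that the nested Markov model captures all equality constraints on a discrete observational law. Proposition 2.1 follows that idea for all interventional laws jointly. The hardness proof adapts the forbidden-pairs reduction of Gabow, Maheshwari and Osterweil [18].

## 6 Discussion and Limitations

Under our assumptions, trials can settle whether a standard extrapolation is biased exactly when the combined studies identify the effect. For one trial, Corollary 4.1 shows how demanding this is. If a criterion is a parent of a district that no unrestricted study makes visible, then some subgroup effect stays undetermined however well the trial is replicated. Confidence in the extrapolation must then rest on further assumptions, such as a model for the bias or the existence of a valid candidate.

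The results have several limits. The diagram is given, the variables are finite-valued, and every study records all of them. The negative conclusion of Theorem 3.1 persists if a trial publishes only summaries, but the correction formula may need patient-level data. We do not treat eligibility rules that are not products or are not aligned. The hidden bias $\Delta$ is positive, but we give no lower bound on its size. Finally, the polynomial running time concerns the decision problem. The identifying formula can be large, and we have not studied its finite-sample behavior.

## References

[1] Z. Hussain, M. Oberst, M.-C. Shih, D. Sontag. Falsification before extrapolation in causal effect estimation. *NeurIPS*, 2022.

[2] Z. Hussain, M.-C. Shih, M. Oberst, I. Demirel, D. Sontag. Falsification of internal and external validity in observational studies via conditional moment restrictions. *AISTATS*, 2023.

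[3] N. Kallus, A. Puli, U. Shalit. Removing hidden confounding by experimental grounding. *NeurIPS*, 2018.

[4] J. Tian, J. Pearl. A general identification condition for causal effects. *AAAI*, 2002.

[5] I. Shpitser, J. Pearl. Identification of joint interventional distributions in recursive semi-Markovian causal models. *AAAI*, 2006.

[6] E. Bareinboim, J. Pearl. Transportability from multiple environments with limited experiments: completeness results. *NeurIPS*, 2014.

[7] S. Lee, J. Correa, E. Bareinboim. General identifiability with arbitrary surrogate experiments. *UAI*, 2019.

[8] S. Lee, J. Correa, E. Bareinboim. General transportability: synthesizing observations and experiments from heterogeneous domains. *AAAI*, 2020.

[9] Y. Kivva, E. Mokhtarian, J. Etesami, N. Kiyavash. Revisiting the general identifiability problem. *UAI*, 2022.

[10] M. Drton, T. Richardson. Binary models for marginal independence. *JRSS B*, 2008.

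[11] R. Evans, T. Richardson. Smooth, identifiable supermodels of discrete DAG models with latent variables. *Bernoulli*, 2019.

[12] R. Evans. Margins of discrete Bayesian networks. *Annals of Statistics*, 2018.

[13] J. Lee, A. Ghassami, I. Shpitser. A general identification algorithm for data fusion problems under systematic selection. arXiv:2404.06602.

[14] I. Hwang, Y. Choe, Y. Kwon, S. Lee. On positivity condition for causal inference. *ICML*, 2024.

[15] S. Tikka, A. Hyttinen, J. Karvanen. Causal effect identification from multiple incomplete data sources: a general search-based approach. arXiv:1902.01073.

[16] Y. Chen, A. Darwiche. On the granularity of causal effect identifiability. arXiv:2510.16703.

[17] I. Shpitser, J. Pearl. Effects of treatment on the treated: identification and generalization. *UAI*, 2009.

[18] H. Gabow, S. Maheshwari, L. Osterweil. On two problems in the generation of program test paths. *IEEE Transactions on Software Engineering*, 1976.

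## Appendix A: Proofs

For a coordinate $c=(C,z)$, define
$$g_c(x)=\mathbf 1\{x_{\mathrm{pa}(C)}=z_{\mathrm{pa}(C)}\}\prod_{h\in H(C)}\big(\mathbf 1\{x_h=z_h\}-\mathbf 1\{x_h=*\}\big).$$
For any family $p$ of nonrandom tables, positive or not, put $\theta_c(p)=\prod_{m\in C}p_m(z_m\mid z_{\mathrm{pa}(m)})$.

### A.1 Proof of Proposition 2.1

**Expansion.** Split $Q[S](x)$ into districts by (1). Apply (4) to any factor that has a sink at level $*$, and repeat. Each term produced by (4) has a smaller set, or the same set with fewer sinks at level $*$. The process therefore ends with a polynomial in $\theta$. Induction on these steps gives two properties.

- **(E1)** Each monomial is a product of coordinates whose sets are the districts of some subset of $S$, with one factor per district.
- **(E2)** If $v\in S$ and $x_v\ne*$, each monomial has a factor $\theta_{(C,z)}$ with $v\in C$ and $z_v=x_v$.

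Property (E2) holds because (4) deletes or changes only nodes at level $*$.

**Attainability.** Fix $c=(C,z)$. For $m\in C$ choose a level $\bar z_m\ne z_m$, with $\bar z_m=*$ when $m$ is a sink of $C$. Set
$$f_{c,m}(x)=\big(\mathbf 1\{x_m=z_m\}-\mathbf 1\{x_m=\bar z_m\}\big)\,\mathbf 1\{x_{\mathrm{pa}(m)}=z_{\mathrm{pa}(m)}\}.$$
Then $\sum_{x_m}f_{c,m}=0$. Also $\prod_{m\in C}f_{c,m}=g_c$, because every non-sink is forced to its value in $z$ by the factor of a child.

Choose a bidirected spanning tree of $C$ and place a uniform random sign on each tree edge, independently over edges and over coordinates. Let $s_{c,m}$ be the product of the signs on the tree edges at $m$, with the empty product equal to 1. Some tree edge leaves any $U$ with $\varnothing\ne U\subsetneq C$. Hence, for $U\subseteq C$,
$$\mathbb E\prod_{m\in U}s_{c,m}=\mathbf 1\{U=\varnothing\text{ or }U=C\}.\tag{5}$$

Given a vector $t=(t_c)$, choose numbers $\lambda_{c,m}$ of absolute value $|t_c|^{1/|C|}$ with $\prod_{m\in C}\lambda_{c,m}=t_c$. Define
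$$\kappa_m=p_m+\sum_{c=(C,z):\,m\in C}\lambda_{c,m}\,s_{c,m}\,f_{c,m}.$$
For small $t$ these are positive probability tables. Each depends only on signs attached to edges at its node, so the model is semi-Markovian. Expanding the product of tables and using (5) gives
$$Q[S]=\sum_{\mathcal F}\ \prod_{c\in\mathcal F}t_cg_c\prod_{m\in S\setminus\bigcup\mathcal F}p_m.$$
Here $\mathcal F$ ranges over families of coordinates whose sets are pairwise disjoint subsets of $S$, and $\bigcup\mathcal F$ is the union of those sets.

Thus $\theta$ is a polynomial function of $t$, equal to $\theta(p)$ at $t=0$. For $c=(C,z)$ and $c'=(C',z')$, the derivative $\partial\theta_c/\partial t_{c'}$ at zero vanishes unless $C'\subseteq C$. When $C'=C$ it equals $g_{c'}(z)=\mathbf 1\{c=c'\}$. If coordinates are ordered by the size of their sets, the Jacobian is triangular with unit diagonal. The inverse function theorem gives the required neighborhood.

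Polynomials that agree on an open set are equal, which proves uniqueness. In particular, (1), (2) and (4) hold as polynomial identities in $\theta$. ∎

### A.2 Proof of Proposition 2.2

**Part 1.** We first show that if $C$ is $k$-visible and $h\in H(C)\setminus E_k$, then every district $C'$ of $C\setminus h$ is $k$-visible.

Suppose $F$ is a $k$-hedge for $C'$. Then $F\cup C$ is connected and its sinks lie in $C\cup E_k$, so visibility of $C$ gives $F\subseteq C$. If $h$ belonged to $F$, it would be a sink of $F$ outside $C'\cup E_k$. So $F$ is a connected subset of $C\setminus h$ that strictly contains the district $C'$, a contradiction.

Now expand $Q[S_k](x)$ for a $k$-eligible $x$, as in Section A.1. The districts of $S_k$ are $k$-visible. Whenever (4) is applied, $x_h=*$, so $h\notin E_k$ by Assumption 2.2. The new assignments are therefore $k$-eligible, and the new districts are $k$-visible. Every coordinate in the final expression is revealed by study $k$.

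**Part 3.** Given a connected $C\subseteq S_k$, start with $F=S_k$. Repeat the following operations until neither changes $F$:

- Replace $F$ by its district containing $C$.
- Delete a sink of $F$ that lies outside $C\cup E_k$.

Every $k$-hedge for $C$ stays inside $F$, because a sink of $F$ belonging to the hedge is also a sink of the hedge. The final set is either $C$ or a $k$-hedge. So it equals $C$ exactly when $C$ is $k$-visible.

**Part 2.** Along the same process, we maintain two computed quantities: $Q[F]$ at all $k$-eligible assignments, and $Q[F\cap X]$ at all assignments. Initially they come from studies $k$ and 1, respectively.

Deleting a sink $h\notin E_k$ preserves both by (2), since changing $x_h$ does not affect eligibility.

For the passage to a district $D$ of $F$, let $F_{\le v}$ and $F_{<v}$ be the initial segments of $F$ in the variable order. For $v\in D$, equation (1) gives $Q[F_{\le v}]/Q[F_{<v}]=Q[D_{\le v}]/Q[D_{<v}]$. Multiplying gives the formula of [4],
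$$Q[D]=\prod_{v\in D}\frac{Q[F_{\le v}]}{Q[F_{<v}]}.$$
The factors with $v\in X$ are computed at all assignments from $Q[F\cap X]$ by (2), and their product is $Q[D\cap X]$. The other factors are computed from $Q[F]$ by summing only over variables outside $X$, so they are available at eligible assignments.

Finally, $R_k$ is a product, so the assignment of a coordinate revealed by study $k$ extends to a $k$-eligible $x$. ∎

### A.3 Proof of Theorem 3.1

If (c) holds, Proposition 2.2 expresses $\tau_i$ as a rational function of the cell probabilities, with denominators that do not vanish. This gives (b). It also gives statement 1, by the multinomial central limit theorem and the delta method. Clearly (b) implies (a).

Suppose (c) fails, so that $\partial_c\Psi_i:=\partial\Psi_i/\partial\theta_c$ is a nonzero polynomial for some hidden $c$. By (E1), each of its monomials is a product of coordinates over the districts of a proper set. Tables in different districts are independent. Therefore every model $M$, with random tables $\kappa$, satisfies
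$$\partial_c\Psi_i(\theta(M))=\mathbb E\big[\partial_c\Psi_i(\theta(\kappa))\big].$$
If $p\mapsto\partial_c\Psi_i(\theta(p))$ vanished for all nonrandom tables, then $\partial_c\Psi_i$ would vanish at every model. By Proposition 2.1 it would vanish on an open set, which is impossible. So this map is a nonzero polynomial on a product of simplices, and it is nonzero at almost every unconfounded $p$.

Fix such a $p$. By Proposition 2.1, for small $s\ne0$ there is a semi-Markovian model $M$ whose coordinates equal those of $p$, except that $\theta_c$ is increased by $s$. By Proposition 2.2, $\mathcal D(M)=\mathcal D(p)$. By (E1), $\Psi_i$ is affine in $\theta_c$, so
$$\tau_i(M)-\tau_i(p)=\frac{s\,\partial_c\Psi_i(\theta(p))}{P_1(G=i)}\ne0.$$
A standard estimator is unbiased at $p$ and biased at $M$, so (a) fails.

The samples have the same law under $p$ and $M$. An interval with coverage $1-\alpha$ in both models therefore contains both effects with probability at least $1-2\alpha$. ∎

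### A.4 Proof of Theorem 4.1

Since (b) implies (c) trivially, Lemmas A.1, A.2 and A.4 prove the theorem.

We use some elementary facts about $\mathrm{an}$. It is monotone and idempotent, and it never discards a member of $O$. Nodes of $B\setminus\mathrm{an}(B)$ have no child in $\mathrm{an}(B)$, so they can be summed out in reverse order. Thus, if we write
$$q_B(x)=\sum_{x_{B\setminus O}}Q[B](x),$$
then $q_{B_0}$ is the law of $O$ in the target population when $A$ is set to $x_A$.

**Lemma A.1** (Soundness). *Condition (b) implies (a).*

*Proof.* Let $B$ be a reduction, and let $P\subseteq B\cap X$ consist of nodes that are sinks of their own districts in $B$. Define
$$\Phi(B,P)=\sum_{x_{B\setminus O}}\mathbb E\Big[\prod_{m\in B\setminus P}\kappa_m\prod_{W\in P}\big(\kappa_W-\mathbf 1\{x_W=*\}\big)\Big],$$
a function of the variables that are not summed. We compute it from $\mathcal D$ by induction on $|B\setminus P|$. This suffices, because $\Phi(B_0,\varnothing)=q_{B_0}$.

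*Case 1: some covariate $W\in B\setminus P$ is a sink of its district.* Write
$$\kappa_W=\big(\kappa_W-\mathbf 1\{x_W=*\}\big)+\mathbf 1\{x_W=*\}.$$
The first term contributes $\Phi(B,P\cup W)$.

In the second term, put $B'=\mathrm{an}(B\setminus W)$ and sum out the nodes of $(B\setminus W)\setminus B'$ in reverse order. A factor outside $P$ sums to 1, and a factor in $P$ sums to 0. So the contribution is zero unless $P\subseteq B'$. In that case it is $\Phi(B',P)$ evaluated at $x_W=*$, multiplied by $\mathbf 1\{x_W=*\}$ if $W\in O$. Members of $P$ remain sinks of their districts in $B'$, so the induction hypothesis applies to both contributions.

*Case 2: there is no such covariate.* The expectation factorizes over the districts $C$ of $B$. For $W\in P$, substitute
$$\kappa_W(x_W\mid\cdot)-\mathbf 1\{x_W=*\}=\sum_{w\ne*}\kappa_W(w\mid\cdot)\big(\mathbf 1\{x_W=w\}-\mathbf 1\{x_W=*\}\big).$$
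No other table in the district of $W$ depends on $x_W$. Hence the factor for $C$ is a known linear combination of values $Q[C](x')$ in which no covariate sink of $C$ is at level $*$.

For each such $x'$, some coordinate of $C$ has the same covariate values. A study $k$ reveals that coordinate, since $C$ is covered. So $C$ is $k$-visible, and $x'$ agrees on $C\cup\mathrm{pa}(C)$ with a $k$-eligible assignment. Proposition 2.2 computes $Q[C](x')$. ∎

**Lemma A.2** (Completeness). *Condition (a) implies (b).*

*Proof.* Let $C$ be a district of a reduction $B$, with a hidden coordinate $c=(C,z)$. We may take $z_W=*$ for every covariate $W\in\mathrm{pa}(C)$. Indeed, a study that reveals the modified coordinate has no criterion in $\mathrm{pa}(C)$, so it also reveals the original one. Extend $z$ to the remaining variables by $*$.

Let $\Psi$ be the polynomial (3) for the subgroup $x_T=z_T$. We show that $\partial_c\Psi\not\equiv0$, so that this GATE is unidentified by Theorem 3.1.

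*Step 1: choose a point of evaluation.* Let $J$ be the set of covariates deleted as sinks on the way from $B_0$ to $B$. Then $z_J=*$, $O\subseteq B\cup J$, and $\mathrm{pa}(B)\subseteq B\cup J\cup\{A\}$. Choose nonrandom tables $p$ as follows.

- Each $W\in J$ always outputs $*$.
- Each $m\in B\setminus C$ outputs $z_m$ if all its parents agree with $z$, and otherwise outputs a fixed level $\bar z_m\ne z_m$.
- The other tables are arbitrary.

Positivity is not needed, since we are only evaluating a polynomial. Write $\delta$ for $\partial_c$ evaluated at $\theta(p)$.

*Step 2: pass from $B_0$ to $B$.* Suppose $W\in J\cap S$ and $x_W\ne*$. By (E2), every monomial of $Q[S](x)$ has a factor whose set contains $W$ at level $x_W$. That factor vanishes at $\theta(p)$, and it is not $\theta_c$ because $W\notin C$. So both $Q[S](x)$ and its derivative vanish at $\theta(p)$.

Consider a step that deletes a sink $W$ of a district $D$ from a reduction $B'$. Write $Q[B']=Q[B'\setminus D]\,Q[D]$, and apply (4) to $Q[D]$ when $x_W=*$. The preceding observation gives
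$$\delta Q[B'](x)=\mathbf 1\{x_W=*\}\,\delta Q[B'\setminus W](x).$$
Summing and using (2), we get $\delta q_{B'}=\delta q_{\mathrm{an}(B'\setminus W)}$ at every $x$ with $x_J=*$. Hence $\delta q_{B_0}=\delta q_B$ at every such $x$.

*Step 3: differentiate in $B$.* When no sink of $C$ is at level $*$, $\delta Q[C](x)$ is the indicator that $x$ agrees with $z$ on $C\cup\mathrm{pa}(C)$. Its sum over any sink $h$ is $\delta Q[C\setminus h]=0$. These two facts force $\delta Q[C]=g_c$. The polynomial $Q[B\setminus C]$ does not contain $\theta_c$, so
$$\delta q_B(x)=\sum_{x_{B\setminus O}}g_c(x)\prod_{m\in B\setminus C}p_m(x_m\mid x_{\mathrm{pa}(m)}).\tag{6}$$

*Step 4: only one term survives.* The node $Y$ is last in $B$, so it is a sink of $C$ if it belongs to $C$. In that case put $\bar z_Y=*$. In either case, nonzero terms of (6) have $x_Y\in\{z_Y,\bar z_Y\}$.

The law of $T$ does not depend on $x_A$, so we may replace the weight $x_Y$ in (3) by $x_Y-\bar z_Y$. The terms that contribute to $\delta\Psi$ then have $x_O=z_O$ and $x_J=z_J$.

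Suppose such a term differs from $z$ somewhere in $B\cup\{A\}$, and let $u$ be the last variable where it does. Then $u\notin O$, so $u$ has a child $m\in B$. For $u\in B$ this follows from $B=\mathrm{an}(B)$. For $u=A$ it holds because a directed path from $A$ to $Y$ contains no covariate, so its later nodes survive every reduction. If $m\in C$, then $g_c(x)=0$. If $m\notin C$, then $p_m$ forces $x_m\ne z_m$, contrary to the choice of $u$.

Only $x=z$ contributes, and $\delta\Psi=\pm(z_Y-\bar z_Y)\ne0$. ∎

**Lemma A.3.** *Let $C$ be a district of a reduction $B$. Every connected $F$ with $C\subsetneq F\subseteq S_\star$ has a sink outside $B$.*

*Proof.* Since $C$ is a district, $F\not\subseteq B$. The passage from $S_\star$ to $B$ alternates applications of $\mathrm{an}$ with deletions. Consider the first operation that removes a node of $F$.

If it deletes $W$, then $F$ lies in the district of which $W$ is a sink, so $W$ is a sink of $F$. If it applies $\mathrm{an}$, it must remove some sink of $F$, because every node of $F$ has a directed path within $F$ to a sink. ∎

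**Lemma A.4** (Depth $r$ suffices). *Condition (c) implies (b).*

*Proof.* Let $(C,z)$ be hidden, where $C$ is a district of a reduction $B$. Call study $k$ *relevant* if $C\subseteq S_k$ and the covariate values in $z$ meet its criteria. Each relevant study has a $k$-hedge $F_k$ for $C$.

Let $L$ be the set of relevant studies with $F_k\subseteq S_\star$. For $k\in L$, Lemma A.3 gives a sink $W_k$ of $F_k$ outside $B$. Then $W_k\in E_k$, so $|L|\le r$. Also $W_k\notin C\cup\mathrm{pa}(C)$, since $W_k\notin B$ and $W_k$ is a sink of $F_k\supseteq C$.

Start with $B'=B_0$, and let $C'$ always denote the district of $B'$ containing $C$. While some $W_k$ is a sink of $C'$, replace $B'$ by $\mathrm{an}(B'\setminus W_k)$. The inclusion $B\subseteq B'$ persists, since $W_k\notin B$ and $B=\mathrm{an}(B)$. The process stops at a reduction of depth at most $r$.

Extend $z$ to a coordinate $(C',z')$, giving the new variables in $\mathrm{pa}(C')$ the level $*$ and the new sinks any other level. This is a valid coordinate, because a sink of $C'$ already assigned by $z$ is a sink of $C$.

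Suppose study $k$ reveals $(C',z')$. Then $k$ is relevant and $C'\subseteq S_k$. There are two cases.

- If $F_k\not\subseteq C'$, then $F_k\cup C'$ is a $k$-hedge for $C'$.
- If $F_k\subseteq C'$, then $k\in L$ and $W_k\in C'$. Since the process has stopped, $W_k\in\mathrm{pa}(C')$. So $z'_{W_k}=*$, a level that study $k$ excludes.

Both cases are contradictions, so $C'$ is uncovered. ∎

### A.5 Proof of Corollary 4.1

A connected set that is not open is covered. An open set is covered exactly when it is 0-visible and all its coordinates meet the criteria of study 0. For an open district $D$ of $B_0$, this is conditions 1 and 2. Necessity of all three conditions now follows from Theorem 4.1.

Conversely, suppose the three conditions hold but some GATE is unidentified. All districts of $B_0$ are covered. So the proof of Lemma A.4 gives a district $D$ of $B_0$, a sink $W\in E_0$ of $D$, and an uncovered district $C'\subseteq D$ of $\mathrm{an}(B_0\setminus W)$. In particular, $C'$ is open.

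The district $D$ is also open. Otherwise it is $k$-visible for an unrestricted study $k$, and $C'\subseteq S_k$ has a $k$-hedge $F$. The sinks of $F\cup D$ lie in $D$, so $F\subseteq D$. Lemma A.3 then gives a sink of $F$ outside $C'$, which is impossible because $E_k=\varnothing$.

By condition 3, $C'$ is 0-visible. By condition 2, every criterion in $C'\cup\mathrm{pa}(C')$ is a sink of $C'$ whose only excluded level is $*$. So study 0 reveals all coordinates of $C'$, a contradiction. ∎

### A.6 Proof of Theorem 4.2

**Upper bounds.** There are at most $(|X|+1)^r$ reductions of depth at most $r$. For a district $C$, let $\mathcal K(C)$ be the set of studies $k$ for which $C$ is $k$-visible and $E_k\cap\mathrm{pa}(C)=\varnothing$. If it contains an unrestricted study, then $C$ is covered.

Otherwise $|\mathcal K(C)|\le r$. As in Lemma A.2, it suffices to look for hidden coordinates with all covariates in $\mathrm{pa}(C)$ at level $*$. Such a coordinate exists exactly when we can assign each $k\in\mathcal K(C)$ a sink in $H(C)\cap E_k$ so that every assigned sink has a level other than $*$ excluded by all studies assigned to it. There are at most $(|X|+1)^r$ assignments to check. With Proposition 2.2, this gives the running time.

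For unbounded $r$, a sequence of deletions and a hidden coordinate form a certificate of non-identification that can be checked in polynomial time. So the problem is in coNP.

**Hardness.** Given a CNF formula with clauses $1,\dots,\ell$, create a binary covariate for each occurrence of a literal. Let layer $j$ consist of the occurrences in clause $j$. Add binary variables $Z,A,Y$ outside $X$, and use one node per variable.

- Draw $W\to Z$ for every covariate $W$, together with $Z\to Y$ and $A\to Y$.
- In the list $\{A\}$, layer 1, …, layer $\ell$, $\{Y\}$, join every two consecutive sets completely by bidirected edges.
- Besides study 1, include one trial for each pair of complementary occurrences. It randomizes $A$ and requires both covariates to equal 0.

Assumption 2.2 holds with $*=1$. Take $T=\varnothing$.

The node $Z$ always forms its own district, so every covariate is a sink of its district. The reductions are therefore the sets $X'\cup\{Z,Y\}$ with $X'\subseteq X$. In a connected set, the only possible non-sink is $A$, and only when $Y$ is present. Hence every district without $Y$ is 1-visible, and so is covered.

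The remaining districts are exactly the connected sets $C\subseteq X\cup\{Y\}$ that contain $Y$. The only possible 1-hedge for such a set is $C\cup\{A\}$. It is a hedge exactly when $C$ meets layer 1, or equivalently every layer.

Suppose $C$ meets every layer. Then every covariate is adjacent to $C$, so $C$ is visible in trial $k$ exactly when $E_k\subseteq C$. In that case the trial reveals all coordinates of $C$, since they set both criteria to 0.

An uncovered district therefore exists exactly when one can choose a literal from each clause with no complementary pair, that is, when the formula is satisfiable. By Theorem 4.1, the average effect is identified if and only if the formula is unsatisfiable. ∎
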